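# Order Effects of Credibility-Limited Revision in Epistemic Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how rarely the beliefs of an agent using extended credibility-limited revision can depend on the order of its inputs. The signature is finite, inconsistent beliefs are allowed, and $t$ inputs are drawn independently from a fixed distribution under which each of finitely many sources can report every consistent proposition. We prove that there is a threshold at $t^{-1/2}$. Let $t$ be large, and suppose that shuffling the inputs changes the beliefs with probability at most $\eta^c t^{-1/2}$, where $c$ is a constant independent of the agent. Then, up to probability $\eta$, either the agent confines itself to two fixed worlds, or its beliefs, when consistent, arise from adding source weights to a ranking function. Ranks and weights may depend on $t$. The exponent $1/2$ is optimal. On an epistemic space with $S$ states, order effects have probability at least $\eta^c/S$ for all large $t$ at which two worlds each remain possible with probability at least $\eta$. This bound is optimal in $S$.

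## 1 Introduction

The classical theories of belief change describe how an agent reacts to one piece of information. Revision in the sense of Alchourrón, Gärdenfors and Makinson [1] (AGM) always accepts it. Credibility-limited revision, due to Hansson, Fermé, Cantwell and Falappa [9], accepts it only if it is credible. One motive for this restriction is that information should not prevail merely because it arrived last.

Whether an agent lives up to this motive shows only in sequences of changes. Booth, Fermé, Konieczny and Pino Pérez [2] carried credibility-limited revision over to the epistemic states of Darwiche and Pearl [5]. Sauerwald [18] extended their class to arbitrary epistemic spaces [21], including those with inconsistent beliefs, partly with a view to describing agents whose internal representation is unknown. In this framework a rejected input may still change the state, so evidence can accumulate. The postulates do not say how it should accumulate, or how far its order may matter. The latter question is also central for descriptions of human belief change [10].

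Operators without order effects are known. Adding a fixed penalty to a ranking function [23] is commutative [22, 8], as is the corresponding probabilistic update [6, 24]. Closest to our subject, Schwind and Konieczny [20] impose commutativity on non-prioritized change and construct operators from belief merging. In those works commutativity either holds or fails.

Here we measure its failure. An agent receives $t$ independent inputs from a fixed distribution, under which each of finitely many sources can report every consistent proposition over a finite signature. Let $\varepsilon_t$ be the probability that shuffling these inputs changes the final beliefs. In the following contributions, $0<\eta\le 1/2$, $t\ge\eta^{-c}$, and $c$ depends only on the signature, the sources and the distribution.

- **[Threshold]** If $\varepsilon_t\le\eta^c/\sqrt t$, then up to probability $\eta$ the agent considers only two fixed worlds, or its consistent beliefs at time $t$ follow an additive ranking rule (Theorem 12). Such a rule is Bayesian maximum a posteriori inference with one reliability parameter per source. We assume no numerical representation and no iteration postulate.
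- **[Sharpness]** With $\varepsilon_t=O(1/\sqrt t)$, credibility-limited agents can imitate every rule that selects a world by finitely many linear comparisons of input counts. This includes believing the most often refuted world (Theorem 10).
- **[Finite Epistemic Spaces]** Suppose that the agent has $S$ states and that $k\ge2$ worlds each remain possible with probability at least $\eta$. Then $\varepsilon_t\ge\eta^c/S$ once $t\ge16S^2$, and getting below the threshold requires $S\ge\frac12t^{(k-1)/2}$ (Theorem 14). The first bound is optimal in $S$. For symmetric distributions the second is optimal up to logarithmic factors.

Sections 2 and 3 provide the background. Section 4 defines order effects and considers two extreme cases. Section 5 establishes the threshold, Section 6 gives an example and treats finite spaces, and Section 7 concludes. The two long proofs appear in full in the appendices.

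Some remarks on the methods are in order. Theorem 12 is modelled on the quantitative versions of the theorems of Arrow [13] and of Gibbard and Satterthwaite [12, 16], and counting along paths is familiar from [12]. Obtaining weights from thresholds on triples of alternatives follows proofs of Roberts' theorem [17, 14]. We combine this with a stability argument of Hyers' type [11]. Exact additive characterizations for dichotomous preferences are known in social choice [15, 4]. They assume independence of irrelevant alternatives, whereas our postulates constrain only the reaction to the last input.

## 2 Background

We fix a finite signature $\Sigma$ with at least two atoms. Its propositional language is $\mathcal L$, and its set of interpretations, or *worlds*, is $\Omega$. Thus $|\Omega|\ge4$. We write $[\![\alpha]\!]$ for the set of models of $\alpha$. A *belief set* is a deductively closed set $K$ of formulas, and $K+\alpha$ is the deductive closure of $K\cup\{\alpha\}$. For each $X\subseteq\Omega$ we fix a formula $\varphi_X$ with $[\![\varphi_X]\!]=X$.

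For vectors, $|u|$ is the maximum norm and inequalities are componentwise. Unit vectors are written $e_j$, and $\mathbf 1$ is the all-one vector. We use Stirling's formula, Hoeffding's inequality and the central limit theorem. We also use the following consequence of the Berry–Esseen theorem. If $Z$ is a sum of $t$ independent copies of a bounded variable with positive variance, and $J$ is an interval of length $\lambda$, then

$$\Pr(Z\in J)=O\big((\lambda+1)/\sqrt t\big).\tag{1}$$

The constant depends only on a bound for the variable and a lower bound for its variance.

## 3 Background on Belief Change for Epistemic Spaces

**Definition 1 ([21, 18]).** An *epistemic space* $\mathbb E=\langle\mathcal E,\mathrm{Bel}\rangle$ consists of a non-empty set $\mathcal E$ of states and a map $\mathrm{Bel}$ from states to belief sets. A *belief change operator* for $\mathbb E$ is a map $\circledast:\mathcal E\times\mathcal L\to\mathcal E$.

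The set of models of $\mathrm{Bel}(\Psi)$ is written $[\![\Psi]\!]$. It may be empty.

**Definition 2 ([18]).** The operator $\circledast$ is an *extended credibility-limited revision operator* if it satisfies:

- (ECL1) $\alpha\in\mathrm{Bel}(\Psi\circledast\alpha)$ or $\mathrm{Bel}(\Psi\circledast\alpha)=\mathrm{Bel}(\Psi)$.
- (ECL2) If $\mathrm{Bel}(\Psi)+\alpha$ is consistent, it equals $\mathrm{Bel}(\Psi\circledast\alpha)$.
- (ECL3) If $\mathrm{Bel}(\Psi)$ and $\alpha$ are each consistent, so is $\mathrm{Bel}(\Psi\circledast\alpha)$.
- (ECL4) If $\alpha\models\beta$ and $\mathrm{Bel}(\Psi\circledast\alpha)$ is consistent, so is $\mathrm{Bel}(\Psi\circledast\beta)$.
- (ECL5) If $\alpha\equiv\beta$, then $\mathrm{Bel}(\Psi\circledast\alpha)=\mathrm{Bel}(\Psi\circledast\beta)$.
- (ECL6) If $\alpha\models\beta$ and $\alpha\in\mathrm{Bel}(\Psi\circledast\alpha)$, then $\beta\in\mathrm{Bel}(\Psi\circledast\beta)$.
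- (ECL7) $\mathrm{Bel}(\Psi\circledast(\alpha\lor\beta))$ is $\mathrm{Bel}(\Psi\circledast\alpha)$, $\mathrm{Bel}(\Psi\circledast\beta)$ or their intersection.

This class contains the AGM revision operators and the operators of Booth et al. [2]. We use its semantic characterization to construct examples.

**Theorem 3 (Sauerwald [18]).** *An operator $\circledast$ satisfies (ECL1)–(ECL7) if and only if every state $\Psi$ has*

- *a set $C_\Psi$ with $[\![\Psi]\!]\subseteq C_\Psi\subseteq\Omega$,*
- *a total preorder $\preceq_\Psi$ on $C_\Psi$ whose minimal elements form $[\![\Psi]\!]$ whenever $[\![\Psi]\!]\neq\emptyset$, and*
- *a value $b_\Psi\in\{\top,\bot\}$, with $b_\Psi=\bot$ only if $C_\Psi=\Omega$,*

*such that*

$$[\![\Psi\circledast\alpha]\!]=\begin{cases}\min([\![\alpha]\!]\cap C_\Psi,\preceq_\Psi)&\text{if }[\![\alpha]\!]\cap C_\Psi\ne\emptyset,\\ \emptyset&\text{if }[\![\alpha]\!]=\emptyset\text{ and }b_\Psi=\bot,\\ [\![\Psi]\!]&\text{otherwise.}\end{cases}$$

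## 4 Observations on Order Effects in AGM Revision and Additive Revision

We fix a finite non-empty set $I$ of *sources*. A *report* is a pair $(i,X)$ with $i\in I$ and $X\subseteq\Omega$. We say that it *contains* the worlds in $X$. A *history* $h$ is a finite sequence of reports, and its *count vector* $m(h)$ records how often each report occurs.

We also fix a probability distribution $\mu$ on reports with $\mu(i,X)>0$ whenever $X\neq\emptyset$. Inconsistent reports may have positive probability too. Let $M$ be the support of $\mu$ and $\mu_0$ its least positive value.

**Definition 4.** An *agent* consists of an epistemic space, an initial state $\Psi$, and an extended credibility-limited revision operator $\circledast_i$ for each source $i$. The report $(i,X)$ takes a state $\Phi$ to $\Phi\circledast_i\varphi_X$. We write $B(h)$ for the set of models of the state reached from $\Psi$ by $h$. The *probability of an order effect* is

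$$\varepsilon_t=\Pr\big(B(h)\ne B(h^\pi)\big),$$

where $h$ consists of $t$ independent reports drawn from $\mu$, and $h^\pi$ is a uniformly random rearrangement of $h$.

With one source, an agent is just an operator together with a state. Probabilities refer to such a random history of length $t$ unless stated otherwise. For AGM revision, order effects do not fade.

**Proposition 5.** *If some $\circledast_i$ is an AGM revision operator, then $\varepsilon_t\ge\mu_0^2/2$ for all $t\ge2$.*

*Proof.* Let $x\ne y$ be worlds. With probability at least $\mu_0^2/2$, the history $h$ ends in $(i,\{x\})$ and $h^\pi$ ends in $(i,\{y\})$. The AGM postulates of success and consistency then give $B(h)=\{x\}$ and $B(h^\pi)=\{y\}$. ∎

At the other extreme are the commutative ranking updates of [22, 8].

**Definition 6.** An *additive rule* consists of a function $\kappa:\Omega\to\mathbb R\cup\{\infty\}$ that is not constantly $\infty$, and weights $w_i\ge0$ for $i\in I$ that are not all zero. For $h=(i_1,X_1)\cdots(i_t,X_t)$, let

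$$\kappa_h(x)=\kappa(x)+\sum_{j\,:\,x\notin X_j}w_{i_j},$$

and let $\mathrm{Min}(h)$ be the set of worlds minimizing $\kappa_h$.

For a Bayesian reading, take a prior proportional to $e^{-\kappa}$. Let source $i$ emit each consistent $X$ with probability proportional to $1$ if $X$ is true and to $e^{-w_i}$ if $X$ is false. After independent reports, $\mathrm{Min}(h)$ is the set of most probable worlds.

**Proposition 7.** *For every additive rule and every linear order $\ll$ on $\Omega$, there is an agent for which $B(h)$ consists of the $\ll$-first world of $\mathrm{Min}(h)$. This agent has $\varepsilon_t=0$ for all $t$.*

*Proof.* Take the functions $\kappa$ of Definition 6 as states. Order the worlds by $\kappa$, break ties by $\ll$, and let the first world $x$ be the only model of the state. The operator $\circledast_i$ adds $w_i$ outside $[\![\alpha]\!]$.

Let $C$ consist of $x$ and the worlds that precede $x$ once $w_i$ is added to $\kappa(x)$. This is an initial segment of the order. If $x\models\alpha$, then $x$ stays first. Otherwise $x$ stays first among the non-models of $\alpha$, and the first model of $\alpha$, if any, overtakes $x$ exactly when it lies in $C$. So Theorem 3 applies with $b=\top$. ∎

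## 5 A Threshold for Order Effects

We now determine how small $\varepsilon_t$ must be before the agent has to resemble the one in Proposition 7.

**Definition 8.** An agent is *$\eta$-additive at $t$* if some additive rule satisfies

$$\Pr\big(B(h)\ne\emptyset\text{ and }B(h)\ne\mathrm{Min}(h)\big)\le\eta.$$

It is *$\eta$-binary at $t$* if there are worlds $x,y$ with $\Pr(B(h)\not\subseteq\{x,y\})\le\eta$.

If the initial beliefs and all reports in $M$ are consistent, then $B(h)\ne\emptyset$ by (ECL3). In that case $\eta$-additivity says that $B(h)=\mathrm{Min}(h)$ with probability at least $1-\eta$.

### 5.1 Vanishing Order Effects Without Additivity

An agent can pursue a target by making it credible and waiting for a report that permits the change.

**Lemma 9.** *Let a deterministic automaton with state set $Z$, possibly infinite, read reports and output a world $\gamma(z)$ in state $z$. Suppose that its output $\gamma(h)$ after $h$ does not depend on the order of $h$. Let $\delta_j$ be the probability that the $j$-th report changes the output. Then there is an agent with state set $Z\times\gamma(Z)$ such that*

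$$\Pr\big(B(h)\ne\{\gamma(h)\}\big)\le\sum_{j=1}^t\delta_j(1-\mu_0)^{t-j},$$

*and $\varepsilon_t$ is at most twice this sum.*

*Proof.* Put $[\![(z,x)]\!]=\{x\}$ and start in $(z_0,\gamma(z_0))$, where $z_0$ is the initial state of the automaton. On input $\alpha$ from source $i$, the first component reads $(i,[\![\alpha]\!])$. The second becomes $\gamma(z)$ if $\gamma(z)\models\alpha$ and $x\not\models\alpha$, and otherwise remains $x$. Theorem 3 applies with $C=\{x,\gamma(z)\}$, with $x$ first, and $b=\top$.

Suppose $B(h)\ne\{\gamma(h)\}$. Then the output has changed at some step, and we let $j$ be the last such step. No later report can have the singleton of the new output as its set of models, since the agent would then adopt that world and keep it. For fixed $j$, a change followed by no such report has probability at most $\delta_j(1-\mu_0)^{t-j}$.

The bound on $\varepsilon_t$ follows because $h^\pi$ has the same distribution and the same output as $h$. ∎

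The rules in the next theorem are essentially the generalized scoring rules of Xia and Conitzer [25], and the estimate for $\delta_j$ is the usual one for a pivotal voter.

**Theorem 10.**

1. *Let the world $\gamma(h)$ be determined by the signs of finitely many fixed linear forms in $m(h)$. Then some agent satisfies $\Pr(B(h)\ne\{\gamma(h)\})=O(1/\sqrt t)$ and $\varepsilon_t=O(1/\sqrt t)$.*
2. *There are $\eta_0>0$ and an agent with $\varepsilon_t=O(1/\sqrt t)$ that, for all large $t$, is neither $\eta_0$-additive nor $\eta_0$-binary at $t$.*

*Proof.* For the first claim, apply Lemma 9 with count vectors as states. A form that gives all reports in $M$ the same value keeps its sign after the first step. Any other form changes sign only when its value lies in a fixed bounded interval. So $\delta_j=O(1/\sqrt j)$ by (1), and the sum in Lemma 9 is $O(1/\sqrt t)$.

For the second claim, let $\nu_{i,x}$ be the number of reports from $i$ that do not contain $x$, minus its expectation. This is a linear form in $m(h)$. Let $\gamma(h)$ maximize $\sum_i\nu_{i,x}$, with a fixed order for ties, and take the agent from the first claim.

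Let $E_x$ be the event that $\nu_{i,x}>\nu_{i,y}$ for all $i$ and all $y\ne x$. It says that $m(h)-t\mu$ lies in a certain open cone in the space of vectors on $M$ with sum zero. This cone contains $\sum_i(e_{(i,\Omega\setminus\{x\})}-e_{(i,\Omega)})$. The Gaussian limit of $(m(h)-t\mu)/\sqrt t$ is non-degenerate on that space. Hence there is $\eta_0>0$ with $\Pr(E_x)\ge2\eta_0$ for all $x$ and all large $t$.

On $E_x$ we have $\gamma(h)=x$, so the agent is not $\eta_0$-binary for large $t$. Given an additive rule, let $y$ minimize the expectation of $\kappa_h$, and take $x\ne y$. On $E_x$ we have $\kappa_h(x)>\kappa_h(y)$, so $x\notin\mathrm{Min}(h)$. Thus the agent is not $\eta_0$-additive either. ∎

### 5.2 Additivity Below the Threshold

The postulates enter our lower bounds only through the following lemma.

**Lemma 11.** *Let $\Phi$ be any state of an agent, $B=[\![\Phi\circledast_i\varphi_X]\!]$ and $B'=[\![\Phi\circledast_j\varphi_Y]\!]$.*

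- (P1) *If $x\in B$, $x\notin X$ and $x\in Y$, then $x\in B'\subseteq Y$.*
- (P2) *If $x\in B$, $i=j$, $Y\subseteq X$ and $x\notin X\setminus Y$, then $x\in B'$.*
- (P3) *If $B\ne\emptyset$, $i=j$ and $X\subseteq Y$, then $B'\ne\emptyset$.*

*Proof.* For (P1), postulate (ECL1) gives $x\in[\![\Phi]\!]$, and then (ECL2) gives $B'=[\![\Phi]\!]\cap Y$.

For (P2), suppose first that $x\notin X$. Then $\varphi_X$ is not accepted, so neither is $\varphi_Y$, by (ECL6). Hence $B=B'=[\![\Phi]\!]$ by (ECL1). Now suppose $x\in X$, so that $x\in Y$. If $x\in[\![\Phi]\!]$, apply (ECL2). Otherwise (ECL1) gives $x\notin[\![\Phi\circledast_i\varphi_{X\setminus Y}]\!]$, and (ECL5) and (ECL7) yield $x\in B'$.

Finally, (P3) is (ECL4). ∎

**Theorem 12.** *There is a constant $c$, depending only on $\Sigma$, $I$ and $\mu$, with the following property. Let $0<\eta\le1/2$ and $t\ge\eta^{-c}$. Every agent with*

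$$\varepsilon_t\le\frac{\eta^c}{\sqrt t}$$

*is $\eta$-additive or $\eta$-binary at $t$.*

*Proof (idea).* Replace $B(h)$ by its most frequent value among the rearrangements of $h$. The resulting function of the count vector violates (P1)–(P3) so rarely that most paths of length about $\sqrt t$ meet no violation. This yields a monotonicity property for blocks of count vectors. For two worlds, we then locate the amount of evidence at which one gives way to the other. For three worlds, these amounts must nearly cancel around the triangle, which forces them to be nearly affine in the counts. Appendix A contains the full proof.

By Theorem 10, the exponent $1/2$ cannot be lowered. Postulate (ECL4), the new postulate of [18], is what lets the proof cover inconsistent beliefs. Postulate (ECL3) is not used.

## 6 Example and Properties of Finite Epistemic Spaces

The binary alternative in Theorem 12 cannot be omitted.

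**Example 13.** Take one source and two worlds $x,y$. Let $a$ count the reports containing $x$ but not $y$, and $a'$ those containing $y$ but not $x$. For a given $t$, the agent believes $x$ if $a-2a'$ is at least its expected value at time $t$, and believes $y$ otherwise.

Theorem 3 applies: the other world is credible exactly when one more report in its favour would switch the belief. Clearly $\varepsilon_t=0$.

An additive rule can select $x$ only if $a-a'$ is at least some constant, and $y$ only if $a-a'$ is at most that constant. Consider the event that $x$ is believed while $a-a'$ is below its mean, and the event that $y$ is believed while $a-a'$ is above its mean. The rule disagrees with the agent throughout one of them. Both have positive limiting probability by the central limit theorem. So for small $\eta$ and large $t$, the agent is not $\eta$-additive at $t$.

Sauerwald and Thimm [19] showed that the epistemic space restricts which operators exist. Its size also restricts how rare order effects can be.

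**Theorem 14.** *There is a constant $c$, depending only on $\Sigma$, $I$ and $\mu$, with the following property. Let $0<\eta\le1/2$ and $t\ge\eta^{-c}$. Suppose that an agent has $S$ states, and that each of $k\ge2$ distinct worlds belongs to $B(h)$ with probability at least $\eta$.*

1. *If $t\ge16S^2$, then $\varepsilon_t\ge\eta^c/S$.*
2. *If $\varepsilon_t\le\eta^c/\sqrt t$, then $S\ge\frac12\,t^{(k-1)/2}$.*

*Proof (idea).* With few states, histories with different count vectors lead to the same state. The differences of suitable such vectors are almost periods of the beliefs, which conflicts with (P1). Appendix B contains the full proof.

**Proposition 15.**

1. *For every sufficiently large $S$, there is an agent with at most $S$ states such that, for all large $t$, two worlds each belong to $B(h)$ with probability at least $1/4$ and $\varepsilon_t=O(1/S)$.*
2. *Let $\mu$ be invariant under permutations of $\Omega$, and let $2\le k\le|\Omega|$. For every large $t$, there is an agent with $O((t\log t)^{(k-1)/2})$ states such that $k$ worlds each belong to $B(h)$ with probability at least $1/(2k)$ and $\varepsilon_t=O(t^{-3})$.*

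*Proof.* For the first claim, count one fixed report in $M$ modulo $L=\lfloor S/2\rfloor$. Output $x$ on the residues below $L/2$ and another world $y$ on the rest. The counter converges to the uniform distribution, so $\limsup_j\delta_j\le2/L$. Now apply Lemma 9.

For the second claim, use the agent of Proposition 7 with all weights $1$. Start with rank $0$ on $k$ worlds and rank $\infty$ elsewhere. After each step, subtract the least rank and cut all finite ranks off at $L=\lceil3\sqrt{t\ln t}\rceil$. Neither operation changes the believed world, so the postulates still hold. There are at most $k(L+1)^{k-1}$ states.

Before any cut, rank differences are random walks with mean zero and steps in $[-1,1]$. By Hoeffding's inequality, a cut occurs within $t$ steps with probability $O(t^{-3})$. An order effect requires a cut in $h$ or in $h^\pi$. By symmetry and (1), each of the $k$ worlds is believed with probability tending to $1/k$. ∎

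## 7 Conclusion

For independent inputs that cover all consistent propositions, we have identified three scales of order effects. AGM revision has order effects with constant probability. An agent with $S$ states that keeps two worlds in contention has them, in the long run, with probability of order at least $1/S$. With unbounded memory, order $1/\sqrt t$ is attainable for a large class of rules, and doing substantially better forces an agent that is not nearly binary to add ranks whenever its beliefs are consistent. Thus the qualitative postulates, together with a bound on an observable frequency, imply a numerical representation.

The lower bounds hold for all operators satisfying (P1)–(P3), so they can be tested against related classes such as two-level credibility-limited revision [7]. Theorem 12 concerns one history length at a time and does not describe when the beliefs are inconsistent. We have not optimized the dependence on $\eta$ or on the signature. It remains open what happens for dependent inputs, and for the operators of Booth and Varzinczak [3], whose credible formulas need not be closed under consequence.

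## Appendix A. Full Proof of Theorem 12

**Conventions.** Constants in $O(\cdot)$ depend only on $\Sigma$, $I$ and $\mu$. Since $\eta\le1/2$, every constant is at most $\eta^{-O(1)}$. Put

$$s=\sqrt t,\qquad D=|M|-1,\qquad\Lambda=\Big\{u\in\mathbb Z^M:\sum_\rho u_\rho=0\Big\}.$$

Fix a count vector $\bar m$ with sum $t$ and $|\bar m-t\mu|\le1$, and let $u(h)=m(h)-\bar m\in\Lambda$. By Hoeffding's inequality there is $R\ge1$ with $R=O(\sqrt{\log(1/\eta)})$ such that $r=\lceil Rs\rceil$ satisfies

$$\Pr(|u(h)|>r/2)\le\eta/8.\tag{2}$$

Let $\tau=\eta^{c'}$ and $\ell=\lceil\tau s\rceil$, where $c'$ is a large constant. The constant $c$ is chosen last and is much larger than $c'$. In particular, $\ell\le2\tau s$.

All elements of $\Lambda$ used below, called *points*, have norm $O(r)$. Each lemma turns points of norm $O(r)$ into points of norm $O(r)$, and the lemmas are nested only a bounded number of times. So one constant $K$, depending only on $|M|$, bounds all these norms by $Kr$. Whenever we count points, we count those of norm at most $Kr$.

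Let $t/3\le t'\le t$, and let $m$ be a count vector with sum $t'$ and $|m-t'\mu|=O(r)$. Its entries are $\Theta(t)$. By Stirling's formula, a random history of length $t'$ has counts $m$ with probability $\Theta(s^{-D}e^{-H})$, where

$$0\le H=\sum_\rho m_\rho\ln\frac{m_\rho}{t'\mu(\rho)}\le\sum_\rho\frac{(m_\rho-t'\mu(\rho))^2}{t'\mu(\rho)}=O(R^2).$$

Hence

$$\eta^{O(1)}s^{-D}\le\Pr(m)\le O(s^{-D}).\tag{3}$$

### A.1 Removing the Order

Let $g(v)$ be a most frequent value of $B(h)$ among the histories of length $t$ with $u(h)=v$. Given $u(h)$, the histories $h$ and $h^\pi$ are independent and uniform among these. Two independent samples agree with probability at most that of the most frequent value. Therefore

$$\Pr\big(B(h)\ne g(u(h))\big)\le\varepsilon_t.\tag{4}$$

A *move* $\rho\to\rho'$ is a pair of reports in $M$, identified with the vector $e_{\rho'}-e_\rho$. We call a move $(i,X)\to(j,Y)$

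- a *support move for $x$* if $x\notin X$ and $x\in Y$;
- an *$x$-move* if it is a support move for $x$, or if $i=j$, $Y\subseteq X$ and $x\notin X\setminus Y$;
- a *weakening* if $i=j$ and $X\subseteq Y$.

A point $v$ is *bad* if, for some move $\rho\to\rho'$, the sets $g(v)$ and $g(v+e_{\rho'}-e_\rho)$ violate one of (P1)–(P3) in the roles of $B$ and $B'$.

**Lemma 16.** *The number of bad points is at most $\beta$, for some $\beta=\eta^{-O(1)}\varepsilon_ts^D$.*

*Proof.* Suppose the move $\rho\to\rho'$ makes $v$ bad, and let $h'$ have count vector $\bar m+v-e_\rho$. By Lemma 11, $B$ disagrees with $g$ at $h'\rho$ or at $h'\rho'$. By (4), the histories $h'$ of length $t-1$ with this property have total probability at most $2\varepsilon_t/\mu_0$. Apply the lower bound in (3), and sum over the moves. ∎

For the rest of Appendix A we assume $\varepsilon_t\le\eta^c/s$. Then

$$\frac{r\beta}{\tau\ell^D}\le\eta^{c-O(1)}\tau^{-D-1},\tag{5}$$

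which is below any given positive constant once $c$ is large.

We regard moves as directed edges on $M$. After deleting cycles, a sum $p$ of moves splits into at most $|M||p|$ simple paths, so it needs only $O(|p|)$ of its moves. Follow these moves in a fixed order from $v$ to $v+p$. At each step, at most $\beta$ starting points $v$ stand on a bad point. For $|p|=O(r)$ this proves:

- (T1) If $p$ is a sum of $x$-moves, only $O(r\beta)$ points $v$ have $x\in g(v)$ and $x\notin g(v+p)$.
- (T2) If $p$ is a sum of weakenings, only $O(r\beta)$ points $v$ have $g(v)\ne\emptyset$ and $g(v+p)=\emptyset$.

### A.2 Beliefs on Blocks

Fix $\rho_0\in M$, and let $Q$ be the set of the $\ell^D$ points $v$ with $0\le v_\rho<\ell$ for all $\rho\ne\rho_0$. Let $q_x(u)$ be the fraction of points $v\in u+Q$ with $x\in g(v)$. Define

$$G(u)=\{x:q_x(u)\ge\tau\},\qquad W=\bigcup_{|u|\le r}G(u).$$

For each $x\in W$, fix $u_x$ with $|u_x|\le r$ and $x\in G(u_x)$.

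Let $\sigma_x$ be the sum of all support moves for $x$, and put $\hat\sigma_x=D\ell\sigma_x$. The entries of $\sigma_x$ are at least $1$ on reports containing $x$ and at most $-1$ on the others. Every point that is non-negative on the former reports and non-positive on the latter is a sum of support moves for $x$.

**Lemma 17.** *If $x\in G(u)$ and $p$ is a sum of $x$-moves, then $q_x(u+\hat\sigma_x+p)\ge3/4$.*

*Proof.* Put $u'=u+\hat\sigma_x+p$. Elements of $Q-Q$ have norm at most $D\ell$. So for all $v\in u+Q$ and $v'\in u'+Q$, the difference $v'-v$ is a sum of $x$-moves. There are at most $(2\ell)^D$ such differences. Applying (T1) to each gives

$$q_x(u)\,(1-q_x(u'))\,\ell^{2D}\le(2\ell)^D\,O(r\beta).$$

Since $q_x(u)\ge\tau$, the claim follows from (5). ∎

For distinct worlds $x,y$, define vectors in $\mathbb Z^I$ by

$$a_{xy}(u)_i=\sum_{X\,:\,x\in X,\ y\notin X}u_{(i,X)},\qquad d_{xy}(u)=a_{xy}(u)-a_{yx}(u).$$

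Let $\xi_{xy}$ be the move $(i,\{y\})\to(i,\{x\})$ for some fixed source $i$. By (P1), if $v$ is not bad and $x\in g(v)$, then $g(v+\xi_{xy})=\{x\}$.

**Lemma 18.** *There is a positive integer $\Delta=O(\ell)$ such that the following holds. If $x\in G(u)$, $y\ne x$,*

$$a_{xy}(u')\ge a_{xy}(u)+\Delta\mathbf 1\quad\text{and}\quad a_{yx}(u')\le a_{yx}(u)-\Delta\mathbf 1,$$

*then $y\notin G(u')$.*

*Proof.* Let $p=u'+\hat\sigma_y-u-\hat\sigma_x-\xi_{xy}$. For a suitable $\Delta=O(\ell)$, the hypotheses give $a_{xy}(p)\ge0$ and $a_{yx}(p)\le0$.

Consider the graph whose edges are the $x$-moves and the reversed $y$-moves. Partition $M$ into the following classes:

- $A_i$, the reports from $i$ containing $x$ but not $y$;
- $A_i'$, the reports from $i$ containing $y$ but not $x$;
- $Z$, the reports containing both worlds or neither.

Each class is strongly connected. Within $A_i$, the move $(i,X)\to(i,\{x\})$ is both an $x$-move and a $y$-move, so it can be traversed in both directions. The same argument works for $A_i'$. Within $Z$, every move from a report containing neither world to one containing both is a support move for both, and reports of both kinds exist.

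Support moves for $x$ lead from every $A_i'$ to $Z$, and from $Z$ to every $A_i$. The total of $p$ is non-positive on each $A_i'$ and non-negative on each $A_i$. So some sum of these support moves has the same class totals as $p$. The remainder has total zero on each class and is a sum of edges within classes. After deleting cycles we obtain $p=p_x-p_y$, where $p_x$ is a sum of $O(r)$ many $x$-moves and $p_y$ is a sum of $O(r)$ many $y$-moves.

Put $u''=u+\hat\sigma_x+p_x$, so that $u''+\xi_{xy}=u'+\hat\sigma_y+p_y$. If $y\in G(u')$, Lemma 17 gives $q_x(u'')\ge3/4$ and $q_y(u''+\xi_{xy})\ge3/4$. Then at least half of the points $v\in u''+Q$ satisfy $x\in g(v)$ and $y\in g(v+\xi_{xy})$. All of these are bad, contradicting (5). ∎

**Lemma 19.** *Let $T\subseteq W$ have two or three elements. For every point $u$ there is a point $u'$ with $\emptyset\ne G(u')\subseteq T$ and $a_{xy}(u')=a_{xy}(u)$ for all distinct $x,y\in T$.*

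*Proof.* Since $|\Omega|\ge4$, the set $\Omega\setminus T$ is non-empty. For a sufficiently large integer $\lambda=O(r)$, put

$$u'=u+\lambda\sum_i\big(e_{(i,T)}-e_{(i,\Omega\setminus T)}\big).$$

This leaves $a_{xy}$ unchanged for $x,y\in T$. Fix $x\in T$. For $z\notin T$, it raises $a_{xz}$ and lowers $a_{zx}$ by $\lambda\mathbf 1$. Lemma 18, applied to $u_x$ and $u'$, gives $z\notin G(u')$.

To see that $G(u')\ne\emptyset$, consider the graph of $x$-moves and weakenings. For each source $i$, the reports containing $x$ form a strongly connected class, via $(i,\Omega)$. So do the other reports from $i$, via $(i,\Omega\setminus\{x\})$. Support moves lead from every class of the second kind to every class of the first kind.

For large $\lambda$, the point $u'-u_x-\hat\sigma_x$ has a non-negative total on each class of the first kind and a non-positive total on each class of the second. As in Lemma 18, it equals $p_1+p_2$, where $p_1$ is a sum of $O(r)$ many $x$-moves and $p_2$ is a sum of $O(r)$ weakenings. Lemma 17 gives $q_x(u_x+\hat\sigma_x+p_1)\ge3/4$. By (T2) and (5), $g$ is non-empty on at least half of $u'+Q$. So some world $z$ has $q_z(u')\ge1/(2|\Omega|)\ge\tau$. ∎

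### A.3 Ranks and Weights

**Lemma 20.** *Let $x,y,z\in W$ be distinct, with $x\in G(u_1)$, $y\in G(u_2)$ and $z\in G(u_3)$. If*

$$d_{xy}(u_1)+d_{yz}(u_2)+d_{zx}(u_3)\le\lambda\mathbf 1,$$

*then $\lambda>-6\Delta$.*

*Proof.* Suppose $\lambda\le-6\Delta$. Define targets $a^*_{xy}=a_{xy}(u_1)+\Delta\mathbf 1$ and $a^*_{yx}=a_{yx}(u_1)-\Delta\mathbf 1$. Do the same for $(y,z)$ with $u_2$ and for $(z,x)$ with $u_3$. By assumption, we can increase $a^*_{xy}$ further so that

$$a^*_{xy}+a^*_{yz}+a^*_{zx}=a^*_{yx}+a^*_{zy}+a^*_{xz}.$$

Some point attains all six targets. To construct it, let $v_x,v_{xy},\ldots\in\mathbb Z^I$ denote its entries at the sets $\{x\},\{x,y\},\ldots$. We need

$$\begin{aligned}v_x+v_{xz}&=a^*_{xy},& v_z+v_{xz}&=a^*_{zy},& v_z+v_{yz}&=a^*_{zx},\\ v_y+v_{yz}&=a^*_{yx},& v_y+v_{xy}&=a^*_{yz},& v_x+v_{xy}&=a^*_{xz}.\end{aligned}$$

Put $v_x=0$ and solve the first five equations in turn. The sixth follows from the identity above. Use one report $(i,\Omega)$ to make the sum of all entries zero, and set the remaining entries to zero.

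Lemma 19 now gives a point $u'$ that attains the targets and satisfies $\emptyset\ne G(u')\subseteq\{x,y,z\}$. But Lemma 18, applied with $u_1$, $u_2$ and $u_3$, excludes $y$, $z$ and $x$ from $G(u')$. ∎

**Lemma 21.** *Suppose $|W|\ge3$. There are $\kappa':W\to\mathbb R$ and weights $w_i\ge0$ with sum $1$ such that*

$$\kappa'(x)-\kappa'(y)\le w\cdot d_{xy}(u)+O(\ell)$$

*whenever $|u|\le r$, $x\in G(u)$ and $y\in W\setminus\{x\}$.*

*Proof.* Put $n=|M|r$. The letters $b,b_1,b_2,b_3$ denote vectors in $\mathbb Z^I$ of norm at most $n$, and $\approx$ denotes equality up to $O(\ell)$.

*Thresholds.* Let $x,y\in W$ be distinct, and fix $b$. For every integer $\lambda=O(r)$, Lemma 19 gives a point $u^\lambda$ with

$$a_{xy}(u^\lambda)=b+\lceil\lambda/2\rceil\mathbf 1,\qquad a_{yx}(u^\lambda)=-\lfloor\lambda/2\rfloor\mathbf 1,\qquad\emptyset\ne G(u^\lambda)\subseteq\{x,y\}.$$

For a large $\lambda_0=O(r)$, Lemma 18 with $u_x$ and $u_y$ gives $G(u^{\lambda_0})=\{x\}$ and $G(u^{-\lambda_0})=\{y\}$. Let $\theta_{xy}(b)$ be the least $\lambda\ge-\lambda_0$ with $x\in G(u^\lambda)$. Then $y\in G(u^{\lambda-1})$.

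We do this for one orientation of each pair, and put $\theta_{yx}(-b)=1-\theta_{xy}(b)$ for the other. Then every ordered pair $(x,y)$ and every $b$ have a *witness*, that is, a point $u$ with

$$x\in G(u)\quad\text{and}\quad d_{xy}(u)=b+\theta_{xy}(b)\mathbf 1.$$

*Triangles.* Let $x,y,z\in W$ be distinct and $b_1+b_2+b_3=0$. Apply Lemma 20 to the witnesses for this triangle and to those for the reversed triangle. This shows that the following sum lies between $-6\Delta$ and $6\Delta+3$, so

$$\theta_{xy}(b_1)+\theta_{yz}(b_2)+\theta_{zx}(b_3)\approx0.\tag{6}$$

Next, apply Lemma 20 to a point $u$ and the witnesses for $\theta_{yz}(-b)$ and $\theta_{zx}(0)$. Together with (6), this gives

$$x\in G(u)\ \text{ and }\ d_{xy}(u)\le b+\lambda\mathbf 1\quad\Longrightarrow\quad\theta_{xy}(b)\le\lambda+O(\ell).\tag{7}$$

*Additivity.* Let $F_{xy}(b)=\theta_{xy}(b)-\theta_{xy}(0)$. These functions also satisfy (6). The triples $(b,0,-b)$ and $(0,b,-b)$ give

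$$F_{xy}(b)\approx-F_{zx}(-b)\approx F_{yz}(b).$$

By cyclic symmetry $F_{zx}\approx F_{xy}$. Hence $F_{xy}(-b)\approx-F_{xy}(b)$, and $F_{yx}(b)=-F_{xy}(-b)\approx F_{xy}(b)$. Any two ordered pairs are linked by boundedly many of these relations, so all $F_{xy}$ agree with one function $F$ up to $O(\ell)$. By (6),

$$F(b_1+b_2)\approx F(b_1)+F(b_2)\qquad\text{whenever }|b_1+b_2|\le n.$$

Fix $i$, and let $f(j)=F(je_i)-jF(ne_i)/n$ for $0\le j\le n$. Let $A=\max_j|f(j)|$. Since $f(j)+f(n-j)\approx f(n)=0$, some $j\le n/2$ has $|f(j)|\ge A-O(\ell)$. Then $A\ge|f(2j)|\ge2A-O(\ell)$, so $A=O(\ell)$. Using $F(-b)\approx-F(b)$ and adding the coordinates, we get

$$F(b)\approx\sum_ib_i\,F(ne_i)/n.$$

*Signs.* Apply (7) to the witness for $\theta_{xy}(0)$, once with $b=ne_i$ and once with $b=n\mathbf 1$. This gives $F(ne_i)\le O(\ell)$ and $F(n\mathbf 1)\le-n+O(\ell)$. Put $w_i=\max\{0,-F(ne_i)/n\}$. Then $F(b)\approx-w\cdot b$ and $\sum_iw_i\ge1-O(\tau)\ge1/2$.

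*Ranks.* Fix $x_0\in W$. Put $\kappa'(x_0)=0$ and $\kappa'(x)=\theta_{xx_0}(0)$ for $x\ne x_0$. By (6) and the definition of $\theta_{yx}$, we have $\theta_{xy}(0)\approx\kappa'(x)-\kappa'(y)$. Therefore

$$\theta_{xy}(b)\approx\kappa'(x)-\kappa'(y)-w\cdot b.$$

Now (7), with $b=d_{xy}(u)$ and $\lambda=0$, gives the claimed inequality. Finally, divide $\kappa'$ and $w$ by $\sum_iw_i$. ∎

### A.4 Completing the Proof

The blocks $u+Q$ with $u\in\ell\Lambda$ partition $\Lambda$. Let $u^*(h)+Q$ be the block containing $u(h)$. If $|u(h)|\le r/2$, then $|u^*(h)|\le r$.

In each block $u+Q$, at most a fraction $|\Omega|\tau$ of the points $v$ have $g(v)\not\subseteq G(u)$. The blocks with $|u|\le r$ contain $O(\tau r^D)$ such points in total. By (3), these have probability $O(\tau R^D)$, which is at most $\eta/8$ for large $c'$. Together with (2) and (4), this gives

$$\Pr\big(|u^*(h)|\le r\text{ and }B(h)\subseteq G(u^*(h))\big)\ge1-\eta/2.\tag{8}$$

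In particular, $B(h)\subseteq W$ with probability at least $1-\eta/2$. If $|W|\le2$, the agent is $\eta$-binary at $t$.

Otherwise, take $\kappa'$ and $w$ from Lemma 21. Put $\kappa(x)=\infty$ for $x\notin W$, and

$$\kappa(x)=\kappa'(x)-\sum_{(i,X)\,:\,x\notin X}w_i\,\bar m_{(i,X)}\qquad\text{for }x\in W.$$

For distinct $x,y\in W$ we then have

$$\kappa_h(x)-\kappa_h(y)=\kappa'(x)-\kappa'(y)-w\cdot d_{xy}(u(h)).$$

Since $|u(h)-u^*(h)|=O(\ell)$, on the event in (8) every $x\in B(h)$ minimizes $\kappa_h$ up to $O(\ell)$.

Each difference $\kappa_h(x)-\kappa_h(y)$ is a constant plus a sum of $t$ independent, identically distributed variables bounded by $1$. Their variance is bounded below, because some $w_i$ is at least $1/|I|$ and both $0$ and $w_i$ occur with probability at least $\mu_0$. By (1), the probability that two worlds of $W$ have ranks within $O(\ell)$ of each other is $O(\tau)\le\eta/2$.

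So with probability at least $1-\eta$, the set $\mathrm{Min}(h)$ is a singleton and includes $B(h)$. The agent is $\eta$-additive at $t$. ∎

## Appendix B. Full Proof of Theorem 14

We keep the notation of Appendix A. Formulas (2)–(4) and Lemma 16 need no assumption on $\varepsilon_t$. Call a point $p$ an *almost period* if at most $\beta$ points $v$ have $g(v)\ne g(v+p)$. We enlarge the constant in $\beta=\eta^{-O(1)}\varepsilon_ts^D$ as the next lemma requires.

**Lemma 22.** *Every non-empty set $P$ of points of norm $O(s)$ has a subset $A$ with $|A|\ge|P|/(2S)$ such that all elements of $A-A$ are almost periods.*

*Proof.* Let $t_1=\lfloor t/2\rfloor$, and let $h'$ be a random history of length $t-t_1$. For each count vector $m$ with sum $t_1$, choose a history $h_m$ with these counts that minimizes

$$\mathrm{err}(m)=\Pr\big(B(h_mh')\ne g(u(h_mh'))\big).$$

By (4), $\sum_m\Pr(m)\,\mathrm{err}(m)\le\varepsilon_t$. By (3), the sum of $\mathrm{err}(m)$ over all $m$ within $O(s)$ of $t_1\mu$ is at most $\eta^{-O(1)}\varepsilon_ts^D$.

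There are $\Theta(s^D)$ count vectors $m_0$ with sum $t_1$ within $s$ of $t_1\mu$. Averaging over them gives one for which the mean of $\mathrm{err}(m_0+p)$ over $p\in P$ is at most $\eta^{-O(1)}\varepsilon_t$. At least half of the $p\in P$ have error at most twice this mean. Among those, choose a set $A$ of size at least $|P|/(2S)$ for which all histories $h_{m_0+p}$ lead to the same state.

For $p,p'\in A$, we have $B(h_{m_0+p}h')=B(h_{m_0+p'}h')$ for every $h'$. So the two corresponding values of $g$ differ with probability at most $\eta^{-O(1)}\varepsilon_t$. The lower bound in (3), applied to $h'$, shows that $p'-p$ is an almost period. ∎

**Proof of the first claim.** We have $s\ge4S$, and we may assume $\varepsilon_t\le\eta/2$.

Fix $\rho\ne\rho_0$, and apply Lemma 22 to the points $j(e_\rho-e_{\rho_0})$ with $0\le j\le s$. Regard $A$ as a set of integers. Then $|A|\ge s/(2S)\ge2$, and $L=\max A-\min A$ satisfies

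$$\frac{s}{4S}\le|A|-1\le L\le s.$$

The symmetric set $A-A$ contains $0$ and meets at least $|A|-1\ge L/(4S)$ residue classes modulo $L$. It therefore generates a subgroup of $\mathbb Z/L\mathbb Z$ of index at most $4S$. The Cayley graph of this subgroup has diameter less than $12S$, because every third vertex of a shortest path has its own disjoint closed neighbourhood of size at least $L/(4S)$.

Hence every integer of size $O(r)$ is the sum of a remainder in $[0,4S)$, fewer than $12S$ elements of $A-A$, and $O(RS)$ copies of $\pm L\in A-A$. The summands have size at most $s$. They can be ordered so that all partial sums are $O(r)$, by choosing a summand of sign opposite to the current sum whenever one is left.

Doing this for each $\rho\ne\rho_0$, we can write every point as a sum of $O(RS)$ almost periods and a remainder of norm at most $4DS$.

Let $x\ne y$ be two of the given worlds, and let $|p|\le2r$. Apply this decomposition to $p-\xi_{xy}-4DS\sigma_x$. Its remainder plus $4DS\sigma_x$ is a sum of $O(S)$ support moves for $x$. So we can pass from $v$ to $v+p$ by $O(RS)$ almost periods, then $O(S)$ support moves for $x$, and finally $\xi_{xy}$. Each step fails for at most $\beta$ starting points. If no step fails and $x\in g(v)$, then $g(v+p)=\{x\}$. Thus only $O(RS\beta)$ points $v$ with $|v|\le r$ have $x\in g(v)$ and $y\in g(v+p)$.

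Let $N_x$ be the number of points $v$ with $|v|\le r$ and $x\in g(v)$, and define $N_y$ likewise. Summing over $p$ gives

$$N_xN_y=O(r^DRS\beta)\le\eta^{-O(1)}S\,\varepsilon_t\,s^{2D}.$$

By (2) and (4), the points counted by $N_x$ have probability at least $\eta/4$. So $\eta s^D=O(N_x)$ by (3), and the same holds for $N_y$. It follows that $\varepsilon_t\ge\eta^{O(1)}/S$. ∎

**Proof of the second claim.** Now $\varepsilon_t\le\eta^c/s$, so all of Appendix A applies. By (8), the given worlds $x_1,\dots,x_k$ belong to $W$. Let $P$ consist of the points

$$\sum_{j=1}^k\lambda_j\sum_{i\in I}e_{(i,\{x_j\})}\qquad\text{with }\sum_j\lambda_j=0\text{ and }0\le\lambda_j\le s\text{ for }j<k.$$

Then $|P|\ge s^{k-1}$. Suppose $S<s^{k-1}/2$. Lemma 22 gives a non-zero almost period $p\in P-P$. Its coefficients sum to zero, so there are $x,y\in\{x_1,\dots,x_k\}$ with

$$a_{xy}(p)\ge\frac{|p|}{k}\mathbf 1\quad\text{and}\quad a_{yx}(p)\le-\frac{|p|}{k}\mathbf 1.$$

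For a large enough integer $j=O(r/|p|)$, put $u'=u_y+\hat\sigma_y+jp$. Lemma 18, applied to $u_x$ and $u'$, gives $y\notin G(u')$.

On the other hand, $q_y(u_y+\hat\sigma_y)\ge3/4$ by Lemma 17, and each shift by $p$ lowers $q_y$ by at most $\beta/\ell^D$. By (5), $q_y(u')\ge1/2$, so $y\in G(u')$. This contradiction proves $S\ge\frac12t^{(k-1)/2}$. ∎
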